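# The Minimax Entrywise Rate for Dense Latent Multilayer Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilayer networks describe systems measured through several modalities. In the model of Ondrus, Cribben and Feng (2025), each layer is Gaussian, and its precision matrix is a sparse matrix plus a block of a shared positive semidefinite low-rank matrix $L$. Their entrywise rate for $L$ is $\sqrt{\log p/n}$ per layer.

We determine the best possible rate, up to constants and for all sample sizes, in the regime of their simulations. The rank $r$ and the number of layers are fixed. The blocks of $L$ have bounded entries and $r$ eigenvalues of order $p$. The sparse parts are unknown and well conditioned, have bounded degree, and satisfy a minimum signal condition.

For one layer, the rate is $\sqrt{\log p/(n-p)}$ when $n\ge p+\sqrt p$, and $p^{-1/4}\sqrt{\log p}$ when $n=p$. Uniformly consistent estimation is possible exactly when the sample deficit $(p-n)_+$ is $o(p^{2/3})$. When the layers share $r$ well-conditioned anchor nodes, we obtain the rate for all of $L$, including interlayer edges. Only one layer then needs a deficit of $o(p^{2/3})$, and the others need $o(p/\log p)$. The upper bounds are statistical; we do not give a polynomial-time algorithm.

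## 1 Introduction

Many systems are recorded by several instruments, each with its own variables and number of observations. A multilayer network represents each instrument by a layer. A practical question is how many observations each layer needs, and whether a well-sampled layer can compensate for a poorly sampled one.

Ondrus et al. (2025) model layer $\alpha$ by $n_\alpha$ Gaussian observations on $p_\alpha$ nodes with precision matrix $S_\alpha+L_\alpha$. Here $S_\alpha$ is sparse and $L_\alpha$ is a principal block of a rank-$r$ matrix $L\succeq0$. For their estimator, multiSLICE, their Theorem 5.4 states
$$\|\hat L-L\|_\infty\lesssim\sum_\alpha\sqrt{\log p_\alpha/n_\alpha}.\tag{1}$$
The assumptions include eigenvalue bounds and that interlayer errors are of the order of intralayer errors. Their simulations take $L=\beta ZZ^T$ for a community membership matrix $Z$, so the entries of $L$ are of order one and its eigenvalues are of order $p$. We call this regime *dense*. It is the natural one for an entrywise bound, since an incoherent matrix of bounded rank and spectrum has entries of order only $1/p$.

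We show how far (1) can be attained in the dense regime. The sign in $S_\alpha+L_\alpha$ is decisive. It places the signal in the *smallest* eigenvalues of the covariance, which are hard to separate from sampling noise when $n$ is close to $p$. Table 1 gives the answer for one layer.

| Sample size | Minimax entrywise error |
|---|---|
| $n\ge p+\sqrt p$ | $\sqrt{\log p/(n-p)}$ |
| $p-\sqrt p\le n\le p+\sqrt p$ | $p^{-1/4}\sqrt{\log p}$ |
| $\sqrt p\le p-n\le\sqrt{p\log p}$ | $\sqrt{(p-n)\log p/p}$ |
| $\sqrt{p\log p}\le p-n\le p^{2/3}$ | $(p-n)^{3/2}/p$ |
| $p-n\ge p^{2/3}$ | $1$ |

*Table 1: Rates for one layer under Assumptions (A1) and (A2) of Section 3.*

Under the assumptions of Section 3, our contributions are the following.

- We prove lower bounds for all estimators and all sample sizes. They hold even when the sparse parts are known.
- We construct estimators that match these bounds with unknown sparse parts, including when the sample covariance is singular.
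- We determine what layers can borrow through $r$ shared nodes: one error term is set by the best layer, and the other by the worst.
- We show that orthogonally equivariant estimators, including all eigenvalue shrinkage rules, are inconsistent at $n=p$ already in rank one.

## 2 Related methods

Chandrasekaran et al. (2012) analyze sparse minus low-rank precision matrices with $n$ at least a multiple of $p$. Peng and Shen (2026) allow a low-rank part of either sign and prove Frobenius lower bounds, including a term $\sqrt{pr/n}$, over a class near the identity. Cai et al. (2015) give minimax rates for positively spiked covariances. These rates depend on $n$, rather than on $n-p$. Dependence on $n-p$ is familiar in least squares (Mourtada, 2022), and Dicker (2012) studies dense regression over Euclidean balls. To our knowledge, the rates in Table 1 near $n=p$ and the threshold $p^{2/3}$ are new.

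Bishop and Yu (2014) complete a positive semidefinite matrix from blocks whose overlaps have rank $r$. Chang et al. (2022) and Zheng and Tang (2024) give entrywise upper bounds for such procedures. In their models the low-rank part dominates the observed blocks, whereas ours appears only after inversion.

Our estimator builds on two earlier ideas. Bandeira et al. (2020) use the fact that a negative spike correlates with the null space of the data; see also Brennan and Bresler (2020). Finding a non-Gaussian vector in a random subspace is non-Gaussian component analysis (Blanchard et al., 2006). Mao and Wein (2021) obtain entrywise bounds for one dense vector with non-Gaussian fourth moment, in an isotropic subspace of dimension below $\sqrt p$. We need arbitrary bounded frames, unknown correlated noise, larger subspaces, and the scale of $L$.

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The rows of $H$ are $h_i^T$, and $H_A$ consists of the rows indexed by $A$. The operator $\mathcal P_\Omega$ retains the intralayer entries.

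The rank $r$, the number of layers $l$, and a constant $K$ are fixed and known. Constants $c,C$ depend only on them. The notation $O_P$ and the phrase "with high probability" refer to $p\to\infty$, uniformly over the parameters and sample sizes under consideration.

### 3.2 Problem setting

Let $\mathcal C_p$ be the set of pairs $(S,L)$, where $L=HH^T$ and $H\in\mathbb R^{p\times r}$, such that:

- **(A1)** $K^{-1}I\preceq S\preceq KI$, each row of $S$ has at most $K$ nonzero entries, and each nonzero entry has modulus at least $p^{-1/2}\log p$.
- **(A2)** $\max_i\|h_i\|^2\le K$ and $H^TH\succeq(p/K)I$.

Layer $\alpha$ has a node set $\omega_\alpha$ of size $p_\alpha$. Its block $L_\alpha$ of the joint rank-$r$ matrix $L\succeq0$ satisfies $(S_\alpha,L_\alpha)\in\mathcal C_{p_\alpha}$. We observe $n_\alpha$ draws from $\mathcal N(0,(S_\alpha+L_\alpha)^{-1})$, and all draws are independent. Within one layer we drop $\alpha$ and write $\Theta=S+L$ and $\Sigma=\Theta^{-1}$.

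We consider two designs.

*Disjoint design.* The sets $\omega_\alpha$ are disjoint. Replacing $H_{\omega_\alpha}$ by $-H_{\omega_\alpha}$ in one layer changes the interlayer edges and preserves the law of the data. This familiar obstruction also applies to Theorem 5.1 of Ondrus et al. (2025) as stated. We therefore use the loss $\operatorname{err}=\|\mathcal P_\Omega(\hat L-L)\|_\infty$.

*Anchored design.* All layers contain a set $\omega_0$ of $r$ anchor nodes and are otherwise disjoint. The anchor block satisfies $L_0\succeq I/K$. The loss is $\operatorname{err}=\|\hat L-L\|_\infty$.

For a layer with $n$ observations and $p$ nodes, define
$$\rho=\frac1{(n-p)_++\sqrt p}+\frac{(p-n)_+}{p},\qquad a=\sqrt{\rho\log p},\qquad b=\frac{(p-n)_+^{3/2}}p.$$
Finally, put
$$\psi=\begin{cases}\min\{1,\ \max_\alpha a_\alpha+\max_\alpha b_\alpha\}&\text{in the disjoint design},\\ \min\{1,\ \max_\alpha a_\alpha+\min_\alpha b_\alpha\}&\text{in the anchored design}.\end{cases}\tag{2}$$

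## 4 Methodology

In each layer we estimate $L$. In the anchored design we also estimate $M=HH_{\omega_0}^{-1}$, which expresses each node in the basis of the anchors. All entries of $L$ and $M$ lie in $[-K,K]$, and we truncate the layerwise estimates to this interval. We set $\hat M=0$ if $a>1$ and $\hat L=0$ if $a+b>1$. Any undefined estimate is also set to zero.

If $n\ge p+\sqrt p$, let $X$ be the data matrix and $\hat\Theta=(n-p+2)(X^TX)^{-1}$. We choose $(\hat S,\hat L)\in\mathcal C_p$ to minimize $\|\hat\Theta-\hat S-\hat L\|_\infty$, and set $\hat M=\hat L_{\cdot\,\omega_0}\hat L_0^{-1}$. For smaller $n$ we use Algorithm 1.

**Algorithm 1** (null-space estimation for $n<p+\sqrt p$). Let $m=\max\{p-n,\lceil\sqrt p\rceil\}$ and $k=2m$. Let $\lambda=\lambda(r,K)$ be the constant supplied by Lemma C.3.

1. Choose $(S',L')\in\mathcal C_p$ to minimize $\|X^TX/n-(S'+L')^{-1}\|_\infty$. Distances below refer to the support graph of $S'$.
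2. Give the nodes independent uniform labels in $\{0,1,2,3\}$. For $s=1,2,3$, let $A_s$ consist of the nodes with label $s$ for which every other node within distance two has label $0$. Remove any anchors and their neighbors. Let $\bar A_s$ be $A_s$ together with its neighbors.
3. Let $\mathcal K$ be the null space of the first $p-k$ rows of $X$. Let $\hat\Sigma$ be the average of $xx^T$ over the next $m$ rows.
4. For each $s$, choose $V_s\in\mathbb R^{p\times r}$, with columns in $\mathcal K$ and rows $v_{s,i}^T$, to minimize
$$\sum_{i\in A_s}e^{\lambda\|v_{s,i}\|^2}\quad\text{subject to}\quad\sum_{i\in A_s}v_{s,i}v_{s,i}^T=|A_s|\,I.$$
Select $(V_s)_{A_s}$ by a measurable rule depending only on the restriction of $\mathcal K$ to the coordinates $A_s$.
5. For each $(i,j)$, choose $s\ne t$ with $i\notin\bar A_t$ and $j\notin\bar A_s$. Output
$$\hat L_{ij}=v_{t,i}^T\Big(\frac kpV_s^T\hat\Sigma V_t\Big)^{-1}v_{s,j},\qquad \hat M_{i\cdot}=v_{t,i}^T\big((V_t)_{\omega_0}\big)^{-1}.$$

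The sets $\bar A_s$ are disjoint, so the choice in Step 5 is possible. Step 4 uses the fact that the signal has bounded entries while the other directions in $\mathcal K$ look Gaussian. Step 5 uses two different frames because their errors are nearly orthogonal, which removes the leading bias in the scale.

In the disjoint design we report the layerwise estimates. In the anchored design we stack the rows of $\hat M$, using the identity on the anchors. We then report $\hat M\hat L_0\hat M^T$, where $\hat L_0$ comes from a layer with smallest $b_\alpha$.

## 5 Theoretical analysis

The first two theorems show that (2) is the minimax rate in both designs. Proofs are in the Supplementary Materials.

**Theorem 5.1** (Lower bound). *Suppose $K\ge K_0(r)$, a constant depending only on $r$. There are $c>0$ and $p_0$ such that, in either design, for all $p_\alpha\ge p_0$ and $n_\alpha\ge1$,*
$$\inf_{\hat L}\ \sup\ \mathbb P(\operatorname{err}\ge c\psi)\ge\tfrac14.$$
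*The infimum includes randomized estimators. The supremum is over the parameters of Section 3.2 and may be restricted to $S_\alpha=I$.*

**Theorem 5.2** (Upper bound). *For every $\eta>0$ there are $C_\eta$ and $p_\eta$ such that, in either design, for all $p_\alpha\ge p_\eta$ and $n_\alpha\ge1$, the estimator of Section 4 satisfies*
$$\sup\ \mathbb P(\operatorname{err}>C_\eta\psi)\le\eta,$$
*where the supremum is over all parameters of Section 3.2.*

**Remark 1.** Consider one layer with $p\to\infty$ and $n/\log p\to\infty$. The rate (1) is attainable over $\mathcal C_p$ if and only if $\liminf n/p>1$, and it is then optimal. At $n=p$ every estimator loses a factor $p^{1/4}$ relative to (1). At $n=p-\lceil p^{2/3}\rceil$ none is uniformly consistent.

**Remark 2.** Remark 5 of Ondrus et al. (2025) suggests that further samples in one layer improve the joint estimate. Formula (2) quantifies this. The term $a_\alpha$ is the cost of locating the nodes of a layer relative to the anchors, and no other layer can reduce it. The term $b_\alpha$ is the cost of the $r\times r$ scale $L_0$, which any one layer can supply. As all $p_\alpha\to\infty$, the anchored design admits uniformly consistent estimation exactly when
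$$\max_\alpha\frac{(p_\alpha-n_\alpha)_+\log p_\alpha}{p_\alpha}\to0\quad\text{and}\quad\min_\alpha\frac{(p_\alpha-n_\alpha)_+}{p_\alpha^{2/3}}\to0.$$

Our last result explains why Algorithm 1 uses the coordinates of the nodes. Call an estimator *equivariant* if $\hat L(XQ^T)=Q\hat L(X)Q^T$ for every orthogonal $Q$.

**Theorem 5.3** (Equivariant estimators). *Let $l=r=1$, $p\ge2$, $S=I$ and $L=\mathbf1\mathbf1^T$. Every equivariant estimator satisfies*
$$\mathbb E\min\{1,\|\hat L-L\|_\infty^2\}\ge\frac{c}{(n-p)_++1}.$$

## 6 Discussion

In the dense model, the difference $n-p$ governs the difficulty of a layer. A fixed number of anchors identifies the interlayer edges and, given one well-sampled layer, enlarges the tolerable deficit in the others from $p^{2/3}$ to $p/\log p$.

Three limitations remain. We do not track dependence on $r$, $l$ or $K$. The minimum signal condition is used to recover the graph in Step 1, and we do not know whether it can be dropped. Finally, our optimization problems are nonconvex. The results of Mao and Wein (2021) suggest a computational barrier when $p-n\gg\sqrt p$, but we do not prove one.

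# Supplementary Materials

## A Standard facts

Let $W$ be a $d\times d$ Wishart matrix with $N=d+\nu$ degrees of freedom and scale $\Theta^{-1}$, where $\nu\ge0$. We use the following (Muirhead, 1982; von Rosen, 1988).

- **(F1)** For an index set $J$, the matrix $((W^{-1})_{JJ})^{-1}$ is Wishart with $\nu+|J|$ degrees of freedom and scale $(\Theta_{JJ})^{-1}$.
- **(F2)** If $\nu\ge2$, then $\mathbb EW^{-1}=\Theta/(\nu-1)$. If $\nu\ge4$ and $\Theta=I$, then $\mathbb E\operatorname{tr}W^{-2}=d(N-1)/(\nu(\nu-1)(\nu-3))$.

Writing a uniform direction as a normalized Gaussian vector gives a third fact.

- **(F3)** If $v\in\mathbb R^d$ has a rotation-invariant law and $x$ is independent of $v$, then
$$\|v\|_\infty=O_P\big(\|v\|\sqrt{\log d/d}\big),\quad\|v\|_3^3=O_P\big(\|v\|^3/\sqrt d\big),\quad x^Tv=O_P\big(\|x\|\|v\|/\sqrt d\big).$$

## B Proof of Theorem 5.1

### B.1 Reduction to regression

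**Lemma B.1.** *Let $G\in\mathbb R^{(n+r)\times p}$ and $\Xi\in\mathbb R^{(n+r)\times r}$ be independent standard Gaussian matrices, and let $Y=GH+\Xi$. Let the columns of $O$ be an orthonormal basis of $\operatorname{col}(Y)^\perp$, chosen as a function of that subspace. Then the $n$ rows of $O^TG$ are independent with law $\mathcal N(0,(I+HH^T)^{-1})$.*

*Proof.* Put $\Sigma=(I+HH^T)^{-1}$. Gaussian conditioning gives $G=YH^T\Sigma+E$, where $E$ is independent of $Y$ and has independent $\mathcal N(0,\Sigma)$ rows. Hence $O^TG=O^TE$ has the stated law. ∎

Take $S_\alpha=I$. In each layer, distinguish $r$ nodes, which are the anchors in the anchored design. Split the layer into $r$ groups whose sizes differ by at most one, with the $j$th distinguished node in group $j$. For $j\ge2$, let column $j$ of $H$ be the indicator of group $j$. Let the first column have entries
$$H_{i1}=(2+z_i)/\sigma,\qquad z_i\in[-1,1],\quad\sigma\in[1,2],$$
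with $z_i=0$ on distinguished nodes. In the anchored design, $\sigma$ is common to all layers.

Any $r$ rows, one from each group, form a triangular matrix with bounded entries and determinant at least $1/2$. There are $\lfloor p/r\rfloor$ disjoint such sets of rows. Thus (A2) and the anchor condition hold when $K\ge K_0(r)$.

By Lemma B.1, the data of a layer can be simulated from
$$(G,y),\qquad y=Gz+\sigma\xi,\tag{3}$$
where now $G$ is $N\times q$ with $N=n+r$ and $q=p-r$, and $G,\xi$ are independent standard Gaussian. Indeed, we can generate the $r$ missing design columns and the last $r-1$ columns of $Y$ ourselves. Adding twice the sum of all design columns to $y$ gives $\sigma$ times the first column of $Y$. This determines $\operatorname{col}(Y)$ without knowledge of $\sigma$. It therefore suffices to prove the bound in experiment (3).

### B.2 A prior that hides small shifts

Let $\pi(x)\propto(1-x^2)_+^{20}$, and let $\Pi$ be its product density in dimension $d\le p$. Put $\tau=p^{-1/7}$ and $\mathcal I=[-1+2\tau,1-2\tau]$.

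**Lemma B.2.** *There is $\iota\in[0,C]$ such that, whenever $\|v\|_\infty,\|v'\|_\infty\le\tau$, the density $\Pi(\cdot-v)$ has mass at most $Cp^{-2}$ outside $\mathcal I^d$, and*
$$\int_{\mathcal I^d}\frac{\Pi(z-v)\Pi(z-v')}{\Pi(z)}\,dz\le\exp\big(\iota\,v^Tv'+C\|v\|_3^3+C\|v'\|_3^3+Cp^{-2}\big).$$

*Proof.* Write $\pi_s=\pi(\cdot-s)$, where $|s|\le\tau$. Its mass outside $\mathcal I$ is at most $C\tau^{21}=Cp^{-3}$. On $\mathcal I$, Taylor's theorem gives
$$\frac{\pi_s}{\pi}-1=-s\frac{\pi'}\pi+O\Big(\frac{s^2}{(1-|x|)^2}\Big),\qquad\Big|\frac{\pi'}\pi\Big|\le\frac C{1-|x|}.$$
Set $\iota=\int_{\mathcal I}\pi'^2/\pi$. For $|s|,|t|\le\tau$,
$$\int_{\mathcal I}\frac{\pi_s\pi_t}\pi=\int_{\mathcal I}(\pi_s+\pi_t-\pi)+\int_{\mathcal I}\Big(\frac{\pi_s}\pi-1\Big)\Big(\frac{\pi_t}\pi-1\Big)\pi\le1+Cp^{-3}+\iota st+C(|s|^3+|t|^3).$$
Multiply over the coordinates. ∎

### B.3 The term $a$

Fix one layer, set $\sigma=1$, and set $z=0$ in the other layers. Choose a set $J$ of $\lfloor p^{1/3}\rfloor$ undistinguished nodes. Let $g_i$, for $i\in J$, be the corresponding columns of $G$. Let $G_0$ contain the other $q_0=q-|J|$ columns, and put $D=(G_0G_0^T+I)^{-1}$. We claim that
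$$\mathbb E\operatorname{tr}D\le C/\rho.\tag{4}$$

If $p-n\ge\sqrt p$, then (F2) gives $\mathbb E\operatorname{tr}D\le N/(q_0-N-1)\le2p/(p-n)$. Otherwise, let $G_1$ consist of $q_0-\lceil\sqrt p\rceil$ rows of $G_0$. Eigenvalue interlacing gives
$$\operatorname{tr}D\le N-q_0+\lceil\sqrt p\rceil+\operatorname{tr}(G_1G_1^T)^{-1}.$$
By (F2), the right side has expectation at most $(n-p)_++4\sqrt p$. Both cases give (4).

Let $t=c_1\min\{1,a\}$ for a small $c_1>0$. Under $\mathbb P_i$, set $z_J=te_i$ and draw the remaining coordinates $z'$ from $\Pi$. Define $\mathbb P_0$ in the same way with $z_J=0$. Put $u_i=G_0^TDg_i$ and $w_i=Dg_i$. Then
$$g_i=G_0u_i+w_i,\qquad\|u_i\|^2+\|w_i\|^2=g_i^TDg_i,$$
and under $\mathbb P_i$ we have $y=G_0(z'+tu_i)+(\xi+tw_i)$.

Suppose $\|tu_i\|_\infty\le\tau$. The Gaussian shift by $tw_i$ has a likelihood ratio with second moment $e^{t^2\|w_i\|^2}$. Lemma B.2 and the Cauchy–Schwarz inequality therefore give, for any event $E$,
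$$\mathbb P_i(E\mid G)\le\Big(\mathbb P_0(E\mid G)\,e^{1+C_1t^2g_i^TDg_i}\Big)^{1/2}+Cp^{-2}.\tag{5}$$

By (4), $t^2\,\mathbb Eg_i^TDg_i\le Cc_1^2\log p$. For small $c_1$, Markov's inequality gives $C_1t^2g_i^TDg_i\le\frac16\log p$ with probability at least $0.9$. The vector $u_i$ has a rotation-invariant law. By (F3), this bound and $\|tu_i\|_\infty\le\tau$ hold together with probability at least $0.9-o(1)$.

The diagonal of $L$ on $J$ is deterministic under each $\mathbb P_i$. These vectors are separated by at least $4t$ in the maximum norm. Let $E_i$ be the event that the estimated diagonal on $J$ is at distance less than $2t$ from the $i$th vector. The $E_i$ are disjoint, so (5) and concavity of the square root give
$$\frac1{|J|}\sum_{i\in J}\mathbb P_i(E_i)\le0.1+o(1)+\sqrt{e\,p^{1/6}/|J|}\le\tfrac12$$
for large $p$. This proves the lower bound $c\min\{1,a_\alpha\}$ for every $\alpha$.

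### B.4 The term $b$

**Lemma B.3.** *Suppose $p-n\ge\sqrt p$, and draw $z$ from $\Pi$. If $c_2$ is small enough, $p$ is large enough, and $0\le\delta\le c_2\min\{1,b\}$, then the laws of (3) for $\sigma^2=1$ and $\sigma^2=1+\delta$ are within $1/(2l)$ in total variation.*

*Proof.* Write $\Delta=p-n$. The matrix $G$ has full row rank. Under the second law we may write $y=G(z+v)+\xi$, where $v$ is independent of $(z,\xi)$ and
$$v\mid G\sim\mathcal N(0,\Psi),\qquad\Psi=\delta\,G^T(GG^T)^{-2}G.$$
It suffices to compare the laws of $(G,z+v)$ and $(G,z)$. By (F2),
$$\mathbb E\operatorname{tr}\Psi^2\le\frac{C\delta^2p^2}{\Delta^3}\le Cc_2^2,\qquad\mathbb E\|v\|^2\le\frac{C\delta p}\Delta\le Cc_2\min\Big\{\frac p\Delta,\sqrt\Delta\Big\}\le Cc_2p^{1/3}.$$

Fix a small $\gamma>0$. The unconditional law of $v$ is rotation invariant. By (F3), for small $c_2$ and large $p$, each of the events
$$\mathcal V=\{\|v\|_\infty\le\tau,\ \|v\|_3^3\le\gamma\}\quad\text{and}\quad\{\operatorname{tr}\Psi^2\le\gamma\}$$
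has probability at least $1-\gamma$.

Let $f_G(x)=\mathbf1_{\mathcal I^q}(x)\,\mathbb E[\mathbf1_{\mathcal V}\Pi(x-v)\mid G]$. This function lies below the conditional density of $z+v$. Its mass is $1-\mu_G$, where $\mathbb E\mu_G\le\gamma+Cp^{-2}$. Let $v'$ be a conditionally independent copy of $v$. When $\operatorname{tr}\Psi^2\le\gamma$, Lemma B.2 gives
$$\int\frac{f_G^2}\Pi\le e^{C\gamma}\,\mathbb E[e^{\iota v^Tv'}\mid G]=e^{C\gamma}\det(I-\iota^2\Psi^2)^{-1/2}\le1+C\gamma.$$
Consequently,
$$\Big(\int|f_G-\Pi|\Big)^2\le\int\frac{f_G^2}\Pi-2\int f_G+1\le C\gamma+2\mu_G.$$
Averaging over $G$ bounds the total variation by $C\sqrt\gamma$, with $C$ independent of $\gamma$. Choose $\gamma$ small enough. ∎

If $p_\alpha-n_\alpha<\sqrt{p_\alpha}$, then $b_\alpha\le a_\alpha$, and Section B.3 already covers $b_\alpha$.

In the anchored design we may therefore assume that Lemma B.3 applies in every layer. Take $\delta=c_2\min\{1,\min_\alpha b_\alpha\}$ and use independent priors across layers. The two joint laws are within $1/2$ in total variation. The diagonal entry of $L$ at the first distinguished node is $4/\sigma^2$, and its two values differ by at least $2\delta$. Under one of the laws, the error is thus at least $\delta$ with probability at least $1/4$.

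In the disjoint design, vary $\sigma$ only in a layer with largest $b_\alpha$. Combining these bounds with Section B.3 proves Theorem 5.1. ∎

## C Proof of Theorem 5.2

We show that in each layer
$$\|\hat L-L\|_\infty=O_P(a+b)\quad\text{and, with anchors,}\quad\|\hat M-M\|_\infty=O_P(a).\tag{6}$$
The theorem then follows from truncation, a union bound over layers, and the identity $L=ML_0M^T$.

We will invert perturbations of $r\times r$ matrices whose singular values are bounded above and below. If the perturbation bound is below a small constant, inversion is Lipschitz. Otherwise the desired bound follows from truncation. We use this observation without further mention.

### C.1 The case $n\ge p+\sqrt p$

Every $2\times2$ principal block of $\Theta$ has eigenvalues in $[1/K,3K]$. By (F1), chi-square concentration and a union bound, $\|\hat\Theta-\Theta\|_\infty\le Ca$ with high probability. Here $a\to0$.

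Call $(i,j)$ *clean* if $S_{ij}=\hat S_{ij}=0$. On clean pairs, $|\hat L_{ij}-L_{ij}|\le2Ca$. Each node has at most $2K$ partners that are not clean.

After any bounded number of rows is deleted, (A2) still ensures that every unit vector $x$ has a remaining row with $|h_i^Tx|\ge(2K)^{-1/2}$. Taking $x$ orthogonal to the rows already chosen, we can select $r$ remaining rows whose determinant has modulus at least $(2K)^{-r/2}$.

Fix $i,j$. Select such a set $J$ with $\{i\}\times J$ clean, and then such a set $J'$ with $J'\times(J\cup\{j\})$ clean. The matrix $L_{J'J}$ has bounded inverse, and
$$L_{ij}=L_{iJ}L_{J'J}^{-1}L_{J'j}.$$
The same identity holds for the rank-$r$ matrix $\hat L$. All entries on the right are clean, so $|\hat L_{ij}-L_{ij}|\le Ca$. The bound for $\hat M$ follows.

### C.2 Preparations for $n<p+\sqrt p$

In this case
$$k\ge\sqrt p,\qquad k/p\asymp\rho,\qquad k^{3/2}/p\le C(a+b).$$
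We may assume $a\le1$, so $k\le Cp/\log p$ and $n\ge p/2$. For the bound on $\hat L$ we may also assume $b\le1$, so $k\le Cp^{2/3}$.

**Lemma C.1.** *With high probability, Step 1 recovers the support of $S$, and $H_{A_s}^TH_{A_s}\succeq cpI$ for $s=1,2,3$.*

*Proof.* Put $\Sigma'=(S'+L')^{-1}$. Since $\|\Sigma\|\le K$, entrywise concentration gives $\|\Sigma-\Sigma'\|_\infty\le C\sqrt{\log p/p}$ with high probability. We have the identity
$$S'-S=S(\Sigma-\Sigma')S'+L\Sigma S'-S\Sigma'L'.$$
The rows of $S$ and $S'$ have bounded $\ell_1$ norms. Moreover, $H^T\Sigma=(I+H^TS^{-1}H)^{-1}H^TS^{-1}$ has norm at most $C/\sqrt p$, and likewise for the primed pair. The last two terms therefore have entries $O(p^{-1/2})$. Thus $\|S'-S\|_\infty<p^{-1/2}\log p$, and (A1) forces the supports to agree.

Now construct $A_s$ from the true graph. Apart from a bounded number of nodes near anchors, each node belongs to $A_s$ with probability at least $4^{-K^2}$. Each membership indicator is independent of all but a bounded number of the others. The second claim follows from (A2) and Chebyshev's inequality. ∎

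It suffices to analyze the algorithm run with the true graph, since it agrees with Algorithm 1 with high probability. The sets $A_s$ are then independent of the data. We condition on sets satisfying Lemma C.1; in particular, $|A_s|\ge cp$.

**Lemma C.2.** *We may realize $\mathcal K$ as $\operatorname{col}[\tilde H,F]$, where $F$ has $k-r$ independent $\mathcal N(0,S)$ columns, the matrices $\tilde H,F,\hat\Sigma$ are independent, and*
$$\|\tilde H-H\|_\infty=O_P\big(\sqrt{\log p/k}\big),\qquad\frac kp\tilde H^T\Sigma\tilde H=I+O_P(k^{3/2}/p).$$

*Proof.* The space $\mathcal K$ is the image under $\Theta^{1/2}$ of a uniform $k$-dimensional subspace. It therefore has the law of the span of $k$ independent $\mathcal N(0,\Theta)$ vectors. Write these as $H\Lambda+E$, where $\Lambda\in\mathbb R^{r\times k}$ is standard Gaussian and the independent matrix $E$ has $\mathcal N(0,S)$ columns.

A right rotation depending only on $\Lambda$ turns this matrix into $[HR+E_1,F]$, where $R=(\Lambda\Lambda^T)^{1/2}$. The matrix $[E_1,F]$ has the law of $E$ and is independent of $R$. Put $\tilde H=H+E_1R^{-1}$. Since $kR^{-2}=I+O_P(k^{-1/2})$, the first bound follows.

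For the second, note that
$$0\preceq I-S^{1/2}\Sigma S^{1/2}\preceq I,\qquad\operatorname{rank}(I-S^{1/2}\Sigma S^{1/2})\le r.\tag{7}$$
Hence $E_1^T\Sigma E_1=pI+O_P(\sqrt p)$. Also $H^T\Sigma H\preceq I$ and $H^T\Sigma E_1=O_P(p^{-1/2})$. Expanding gives an error $O_P(k^{-1/2}+k/p)$, which is $O_P(k^{3/2}/p)$ because $k\ge\sqrt p$. ∎

### C.3 Recovering a bounded frame

**Lemma C.3.** *Let $U\in\mathbb R^{q\times r}$ satisfy $U^TU=qI$ and $\max_i\|u_i\|\le\mu$. Let $F\in\mathbb R^{q\times d}$ have independent rows $f_i\sim\mathcal N(0,s_iI)$ with $s_i\in[1/K,K]$. Suppose $d\to\infty$ and $\epsilon=\sqrt{d/q}\to0$. There is $\lambda=\lambda(\mu,K)$ such that, with high probability, every minimizer of*
$$\sum_ie^{\lambda\|v_i\|^2}\quad\text{subject to}\quad V^TV=qI,\quad\operatorname{col}(V)\subseteq\operatorname{col}[U,F]$$
*has the form $V=UT+FB$, with $\|B\|_F\le C\epsilon$ and $\|T\|,\|T^{-1}\|\le2$. Here $C$ may also depend on $\mu$.*

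*Proof.* Define, in this order,
$$\kappa=(2K)^{3/2}\mu,\qquad\gamma=\mathbb P\big(\mathcal N(0,1)\ge(\kappa+1)\sqrt K\big),\qquad\lambda=4(2K+1)/\gamma.$$
Put $\phi_i=e^{\lambda\|u_i\|^2}\in[1,C]$, $\Gamma=U^TF/q$ and $F_\perp=F-U\Gamma$. Gaussian concentration gives, with high probability,
$$\frac I{2K}\preceq\frac{F_\perp^TF_\perp}q\preceq\frac{F^TF}q\preceq2KI,\qquad\|\Gamma\|+\Big\|\frac1q\sum_i\phi_if_iu_i^T\Big\|_F\le C\epsilon.\tag{8}$$

For $B\in\mathbb R^{d\times r}$, let
$$Q(B)=\frac1q\sum_i\phi_i\|Bu_i\|^2\ge\|B\|_F^2,\qquad\ell_i(B)=\big(f_i^TBu_i-\kappa\|Bu_i\|\big)_+.$$
We claim that, with high probability,
$$\frac1q\sum_i\phi_i\ell_i(B)^2\ge\frac\gamma2Q(B)\quad\text{for all }B.\tag{9}$$
By homogeneity, take $\|B\|_F=1$. The events $\ell_i(B)\ge\|Bu_i\|$ are independent and have probability at least $\gamma$. For fixed $B$, Hoeffding's inequality gives (9) with $3\gamma/4$ in place of $\gamma/2$, except with probability $e^{-cq}$. On (8), the square roots of both sides are $C$-Lipschitz in $B$. A union bound over a net of small constant mesh, of size $e^{Cd}$, proves the claim.

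Write a minimizer as $V=UP+F_\perp B$. The objective, constraints and conclusion are invariant under right multiplication by an orthogonal matrix, so assume $P\succeq0$. The constraint reads $P^2+B^TF_\perp^TF_\perp B/q=I$. It implies
$$\|B\|^2\le2K,\qquad0\preceq I-P\preceq I-P^2\preceq2KB^TB.$$
Consequently $w_i=u_i^T(v_i-u_i)$ satisfies
$$w_i\ge f_i^TBu_i-2K\|Bu_i\|^2-C\epsilon\|B\|_F.\tag{10}$$
Since $2K\|Bu_i\|\le\kappa$, we also have
$$(w_i)_+^2\ge\tfrac12\ell_i(B)^2-C\epsilon^2\|B\|_F^2.\tag{11}$$

The matrix $U$ is feasible. Using $\|v_i\|^2-\|u_i\|^2\ge2w_i$ and $e^x\ge1+x+x_+^2/2$, and then (8)–(11), we obtain
$$0\ge\frac1q\sum_i\phi_i\big(w_i+\lambda(w_i)_+^2\big)\ge\Big(\frac{\lambda\gamma}4-2K\Big)Q(B)-C\epsilon\|B\|_F\ge\|B\|_F^2-C\epsilon\|B\|_F.$$
Hence $\|B\|_F\le C\epsilon$, and $T=P-\Gamma B=I+O(\epsilon^2)$. ∎

### C.4 Completing the proof

No two nodes of $A_s$ are adjacent, so the rows of $F_{A_s}$ are independent. Condition on $\tilde H$ and apply Lemma C.3 with
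$$U=\tilde H_{A_s}\big(\tilde H_{A_s}^T\tilde H_{A_s}/|A_s|\big)^{-1/2}.$$
By Lemmas C.1 and C.2, its rows are bounded by a constant $\mu(r,K)$ with high probability. The matrix $[\tilde H,F]_{A_s}$ then has full column rank almost surely, so
$$V_s=\tilde HT_s+FB_s,\qquad\|B_s\|_F\le C\sqrt{k/p},\qquad\|T_s\|,\|T_s^{-1}\|\le C\tag{12}$$
with high probability. Here $T_s$ and $B_s$ are functions of $(\tilde H,F_{A_s})$.

**Rows.** If $i\notin\bar A_s$, then $f_i$ is independent of $(\tilde H,F_{A_s})$. A Gaussian tail bound, a union bound and $1/k\le k/p$ give
$$\max_{i\notin\bar A_s}\|v_{s,i}-T_s^Th_i\|=O_P\big(\sqrt{k\log p/p}\big)=O_P(a).\tag{13}$$
The anchors lie outside every $\bar A_s$, so this proves the bound for $\hat M$ in (6).

**Scale.** Assume now that $k\le Cp^{2/3}$, and fix $s\ne t$. We claim that
$$V_s^T\hat\Sigma V_t=T_s^T\tilde H^T\Sigma\tilde HT_t+O_P(\sqrt k).\tag{14}$$

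First, (12) and Lemma C.2 give $\|V_s^T\Sigma V_s\|=O_P(p/k+k)=O_P(k)$, and likewise for $t$. The matrix $\hat\Sigma$ uses $k/2$ observations independent of $V_s,V_t$. Replacing it by $\Sigma$ therefore costs $O_P(\sqrt k)$.

Second, $\Sigma S\Sigma\preceq\Sigma$, so
$$\mathbb E\big[\|\tilde H^T\Sigma F\|_F^2\mid\tilde H\big]\le k\operatorname{tr}(\tilde H^T\Sigma\tilde H)=O_P(p).$$
By (12), the two mixed terms in $V_s^T\Sigma V_t$ are $O_P(\sqrt k)$.

It remains to bound $B_s^TF^T\Sigma FB_t$. By (7), $\|F^T(S^{-1}-\Sigma)F\|=O_P(k)$. Replacing $\Sigma$ by $S^{-1}$ thus costs $O_P(k^2/p)=O_P(\sqrt k)$. Write $A=A_s$ and
$$\check F=F_{A^c}-S_{A^cA}S_{AA}^{-1}F_A.$$
This matrix is independent of $F_A$. It agrees with $F$ on $A_t$, because no edge joins $A_t$ to $A_s$. Block inversion gives
$$F^TS^{-1}F=W_1+W_2,\qquad W_1=F_A^TS_{AA}^{-1}F_A,\quad W_2=\check F^T(S^{-1})_{A^cA^c}\check F.$$
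Both summands are positive semidefinite, so both have norm $O_P(p)$.

Given $\tilde H$, the pairs $(B_s,W_1)$ and $(B_t,W_2)$ are independent. Moreover, the conditional law of $B_s$ is invariant under left multiplication by orthogonal matrices. Indeed, replacing $F_{A_s}$ by $F_{A_s}O$ preserves both its law and the restricted subspace in Step 4, and it replaces $B_s$ by $O^TB_s$. The same holds for $B_t$. Applying (F3) column by column,
$$(W_1B_s)^TB_t+B_s^T(W_2B_t)=O_P\Big(p\cdot\frac kp\cdot\frac1{\sqrt k}\Big)=O_P(\sqrt k).$$
This proves (14).

Combining (14) with Lemma C.2 gives
$$\frac kpV_s^T\hat\Sigma V_t=T_s^TT_t+O_P(k^{3/2}/p).$$
By (13), uniformly in $i,j$,
$$\hat L_{ij}=h_i^TT_t(T_s^TT_t)^{-1}T_s^Th_j+O_P(a+b)=L_{ij}+O_P(a+b).$$
This establishes (6) and Theorem 5.2. ∎

## D Proof of Theorem 5.3

Project $\hat L/p$ onto the Frobenius unit ball. This preserves equivariance, and the resulting estimate of $L/p$ has squared Frobenius error at most $4\min\{1,\|\hat L-L\|_\infty^2\}$. By equivariance, its Frobenius risk is the same at every $L=p\,uu^T$ with $\|u\|=1$. It suffices to bound the Bayes risk for estimating $uu^T$ when $u$ is uniform on the sphere. That risk is nonincreasing in $n$, so assume $\nu=n-p\ge2$.

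Let $W=X^TX$ have eigenvalues $w_1\le\dots\le w_p$. In its eigenbasis, the posterior density of $u$ is proportional to $\exp(-\frac p2\sum_jw_ju_j^2)$. By sign symmetry, the posterior mean of $uu^T$ is diagonal, with entries $q_j=\mathbb E[u_j^2\mid X]$. The posterior risk is $1-\sum_jq_j^2$.

Integration by parts along the rotation field $u_1\partial_j-u_j\partial_1$, applied to $u_1u_j$, gives
$$q_1-q_j=p(w_j-w_1)\,\mathbb E[u_1^2u_j^2\mid X]\in[0,\,pw_jq_j].$$
Thus $q_1$ is the largest entry and $q_j\ge q_1/(1+pw_j)$. With $\zeta=\sum_{j\ge2}(pw_j)^{-1}$, summation gives $1-q_1\ge q_1\zeta/(1+\zeta)$. The posterior risk is therefore at least
$$1-q_1\ge\frac\zeta{1+2\zeta}.\tag{15}$$

Return to the original coordinates, and let $e_2$ be the sum of the $2\times2$ principal minors of $W^{-1}$. Then
$$e_2=\sum_{i<j}(w_iw_j)^{-1}\le p\,\zeta\operatorname{tr}W^{-1}.$$
Since $\Theta\succeq I$, (F1) shows that the reciprocal of each minor has expectation at most $(\nu+2)(\nu+1)$. The arithmetic–harmonic mean inequality gives $\mathbb E[1/e_2]\le(\nu+2)^2/\binom p2$. By (F2), $\mathbb E\operatorname{tr}W^{-1}=2p/(\nu-1)$.

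By Markov's inequality, with probability at least $1/2$ we have both $e_2\ge cp^2/\nu^2$ and $\operatorname{tr}W^{-1}\le Cp/\nu$. On this event $\zeta\ge c/\nu$, and (15) completes the proof. ∎
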